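\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title[Sharp rates for the viscosity approximation method]{Sharp convergence rates of the viscosity approximation method with power weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{47H09; 47J25; 90C25}
\keywords{Hilbert space; variational inequality; viscosity approximation; convergence rate; lower bound}

\begin{abstract}
Let $Q$ be a closed convex subset of a real Hilbert space, $S$ a nonexpansive mapping, $A$ a $\nu$ inverse strongly monotone operator and $f$ a $\rho$-contraction. We study the algorithm
\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda Ax_n)
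\]
with a fixed step $\lambda\in\,]0,2\nu[$, for a solvable problem whose implicit viscosity path converges at the rate $O(t^a)$, $0<a\le1$. Let $\alpha_n=cn^{-\theta}$ for large $n$, where $0<\theta\le1$ and $c(1-\rho)\ge1$ if $\theta=1$, and put $b=\max\{0,(1+a)\theta-1\}$. We prove that the error is $O(n^{-a\theta+b/4})$, and that it is $O(n^{-a\theta+b/6})$ when $S=I$ and $A$ is the gradient of a convex function. Examples in $\ell^2$ attain both bounds along subsequences, and one convex function attains the second exponent for all $\theta$ at once. Hence the best $\theta$ in the worst case is smaller than $1$ when $a<1/3$ (respectively $a<1/5$), and no power weights guarantee the rate $O(n^{-a})$. Suitable weights that are constant on dyadic blocks do guarantee this rate, and no nonsummable weights guarantee a larger exponent.
\end{abstract}
\maketitle

\section{Introduction}

We work in a real Hilbert space $\HH$, with data subject to the following standing hypotheses.
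\par\noindent(A1) The set $Q\subset\HH$ is nonempty, closed and convex.
\par\noindent(A2) The mapping $S:Q\to Q$ is nonexpansive.
\par\noindent(A3) The operator $A:Q\to\HH$ satisfies $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for some $\nu>0$, and $\lambda\in\,]0,2\nu[$ is fixed.
\par\noindent(A4) The mapping $f:Q\to Q$ is Lipschitz with a constant $\rho\in[0,1[$.
\par\noindent(A5) The set $\Omega$ of fixed points $q$ of $S$ such that $\langle Aq,x-q\rangle\ge0$ for all $x\in Q$ is nonempty.

We write $P_Q$ for the metric projection onto $Q$, and we set
\[
T=SP_Q(I-\lambda A),\qquad\sigma=1-\rho.
\]
Iiduka and Takahashi \cite{IT} approximated a point of $\Omega$ by applying the anchored iteration of Halpern \cite{Hal} to $T$. Following Moudafi \cite{Mou}, May \cite{May} replaced the anchor by the contraction $f$. This gives the explicit algorithm
\begin{equation}\label{E}
x_1\in Q,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,
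\end{equation}
and the implicit algorithm, of the type introduced by Browder \cite{Bro},
\begin{equation}\label{I}
y_t=tf(y_t)+(1-t)Ty_t,\qquad0<t<1.
\end{equation}
It is proved in \cite{May}, also for variable steps, that $y_t$ converges strongly as $t\to0^+$ to the unique fixed point $q^*$ of $P_\Omega\circ f$, and that so does $x_n$ under the usual conditions on $\{\alpha_n\}$. The same paper asks how the speed of \eqref{E} depends on $\theta$ when $\alpha_n=n^{-\theta}$, and examines the question numerically. In that experiment the accuracy improves quickly as $\theta$ grows, but $\theta=0.9$ does slightly better than $\theta=1$.

No rate for $\|x_n-q^*\|$ is valid for all data. The known uniform estimates concern the residual $\|x_n-Tx_n\|$, see \cite{SS,Lie,BCL}, or metastability, see \cite{KP,FL}. Explicit rates for Halpern iterations under H\"older error bounds are given in \cite{BGBS}. Here we only assume a rate for the path \eqref{I}, which depends on the problem and not on the weights:
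\begin{equation}\tag{R}\label{R}
\|y_t-q^*\|=O(t^a)\quad\text{as }t\to0^+,\qquad\text{where }0<a\le1.
\end{equation}
This holds for some $a$, for instance, whenever $\HH=\RR^d$ and the data are semialgebraic. An exponent $a>1$ is impossible unless $f(q^*)=q^*$, because $t\|f(y_t)-y_t\|\le\|y_t-Ty_t\|\le2\|y_t-q^*\|$. We consider weights $\alpha_n\in\,]0,1]$ such that
\begin{equation}\tag{W}\label{W}
\alpha_n\to0,\quad n^{1+\theta}(\alpha_n-\alpha_{n+1})\to c\theta,\qquad\text{where }0<\theta\le1,\ c>0.
\end{equation}
Then $\alpha_n\sim cn^{-\theta}$. The typical example is $\alpha_n=c(n+n_0)^{-\theta}$. For the upper bounds we also require
\begin{equation}\tag{C}\label{C}
\theta<1,\qquad\text{or}\qquad\theta=1\text{ and }\sigma c\ge1.
\end{equation}
Finally we put
\[
b=\max\{0,(1+a)\theta-1\},\qquad r_1=a\theta-\frac b4,\qquad r_2=a\theta-\frac b6.
\]

One might expect $x_n$ to converge as fast as $y_{\alpha_n}$, that is, with the exponent $a\theta$. This is true for affine problems and $\theta<1$ (Remark \ref{affine}). For nonlinear problems, the classical passage from \eqref{I} to \eqref{E} (see \cite{Lio}, and \cite{KP} for quantitative transfers of this kind) bounds $\|x_n-y_{\alpha_n}\|$ by a multiple of $(\alpha_n-\alpha_{n+1})/\alpha_n^2$. It gives the exponent $\min\{a\theta,1-\theta\}=a\theta-b$. We know of no earlier example showing that any loss occurs.

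We prove that, under \eqref{R}, \eqref{W} and \eqref{C}, the worst-case loss is exactly $b/4$. For constrained convex optimization ($S=I$, $A=\nabla\varphi$), which is the setting of the experiment in \cite{May}, it is exactly $b/6$. The following table shows what this means for the choice of $\theta$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline\hline
 & general data & $S=I$, $A=\nabla\varphi$\\ \hline
exponent for $\theta\le\frac1{1+a}$ & $a\theta$ & $a\theta$\\
exponent for $\theta\ge\frac1{1+a}$ & $\frac{1+(3a-1)\theta}4$ & $\frac{1+(5a-1)\theta}6$\\
$\theta=\frac1{1+a}$ is best when & $a\le\frac13$ & $a\le\frac15$\\
best exponent & $\max\{\frac a{1+a},\frac{3a}4\}$ & $\max\{\frac a{1+a},\frac{5a}6\}$\\ \hline
\end{tabular}
\end{center}

\noindent For example, if Browder's path converges at the rate $O(t)$, then Halpern's iteration with $\alpha_n=1/n$ converges at the rate $O(n^{-3/4})$, and this cannot be improved. The loss comes from the gradual decrease of the weights. It disappears if $n$ is rounded down to a power of two in $cn^{-\theta}$. Our examples of the loss are infinite dimensional, and they concern the last iterate along a subsequence. We do not claim that they explain the particular planar experiment of \cite{May}.

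Section 2 collects the auxiliary lemmas. Section 3 treats general data and the rounded weights, and Section 4 treats convex optimization. Section 5 contains the examples.

\section{Preliminaries}

After a translation we may assume that $q^*=0$, and we do so throughout. We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on the data, the weights and $x_1$, but not on the running indices. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. We set
\[
s_n=\frac{\alpha_n}{1-\alpha_n},\qquad N'=N+\lceil N^\theta\rceil.
\]
Under \eqref{W}, for large $n$ we have $s_n\asymp n^{-\theta}$ and $s_n-s_{n+1}\asymp n^{-1-\theta}$. Note that $0\le b\le\theta$, and that \eqref{I} can be written as
\begin{equation}\label{Is}
y_t-Ty_t=s\,(f(y_t)-y_t),\qquad s=\frac t{1-t}.
\end{equation}

\begin{lemma}[{\cite[Lemmas 2.4 and 3.1]{May}}]\label{L1}
The mapping $T$ is nonexpansive and $T0=0$. For $t\in\,]0,1]$, the mapping $tf+(1-t)T$ is Lipschitz with constant $1-\sigma t$. Consequently $\{x_n\}$ and $\{y_t\}$ are bounded.
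\end{lemma}

The next lemma is a form, for nonexpansive mappings, of the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{BSS}.

\begin{lemma}\label{L2}
Let $p,p'\in Q$ and $\vartheta\in[0,1]$. Put $v=(1-\vartheta)p+\vartheta p'$ and $w=(1-\vartheta)Tp+\vartheta Tp'$. Then for every $x\in Q$,
\[
\|Tx-w\|^2\le\|x-v\|^2+\big(\|p-p'\|^2-\|Tp-Tp'\|^2\big).
\]
\end{lemma}

\begin{proof}
We have $\|x-v\|^2=(1-\vartheta)\|x-p\|^2+\vartheta\|x-p'\|^2-\vartheta(1-\vartheta)\|p-p'\|^2$. Subtract this from the same identity for $Tx,Tp,Tp'$, and use that $T$ is nonexpansive and $\vartheta(1-\vartheta)\le1$.
\end{proof}

We also need the standard inequality for a projected gradient step; compare \cite[Lemma 2.3]{BT}.

\begin{lemma}\label{L3}
Let $\Psi:Q\to\RR$ be convex with an $L$-Lipschitz gradient. Let $z,w\in Q$ and $z^+=P_Q(z-\nabla\Psi(z))$. Then
\[
2(\Psi(z^+)-\Psi(w))\le\|z-w\|^2-\|z^+-w\|^2+(L-1)\|z^+-z\|^2.
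\]
\end{lemma}

\begin{proof}
Smoothness and convexity give
\[
\Psi(z^+)-\Psi(w)\le\langle\nabla\Psi(z),z^+-w\rangle+\tfrac L2\|z^+-z\|^2.
\]
By the characterization of $P_Q$, the inner product is at most $\langle z-z^+,z^+-w\rangle$. It remains to expand this term.
\end{proof}

The following is a block version of Chung's lemma \cite{Chu}.

\begin{lemma}\label{L4}
Assume \eqref{W}. Let $\kappa,r>0$, with $\kappa c>r$ if $\theta=1$. Let $v_n\ge0$ satisfy, for all large $N$,
\[
v_n\le\exp\Big(-\kappa\sum_{N\le i<n}\alpha_i\Big)v_N+CN^{-r}\qquad(N\le n\le N').
\]
Then $v_n=O(n^{-r})$. In particular this holds if $v_{n+1}\le(1-\kappa\alpha_n)v_n+\varepsilon_n$ for large $n$, where $\varepsilon_n\ge0$ and $\sum_{N\le n<N'}\varepsilon_n=O(N^{-r})$.
\end{lemma}

\begin{proof}
The quantity $(N'/N)^r\exp(-\kappa\sum_{N\le i<N'}\alpha_i)$ tends to $e^{-\kappa c}$ if $\theta<1$, and to $2^{r-\kappa c}$ if $\theta=1$. Both limits are smaller than $1$. Take $N_0$ large and $N_{i+1}=N_i'\le2N_i$. The numbers $w_i=N_i^rv_{N_i}$ satisfy $w_{i+1}\le\chi w_i+2^rC$ with a constant $\chi<1$, so they are bounded. For $N_i\le n\le N_{i+1}$ we have $v_n\le v_{N_i}+CN_i^{-r}\lesssim n^{-r}$.
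\end{proof}

Our last lemma is the reduction to a constant anchor due to Suzuki \cite{Suz}, with the rate recorded.

\begin{lemma}\label{L5}
Let $\hat y_t$ and $\hat x_n$ be given by \eqref{I} and \eqref{E} with $f$ replaced by the constant $u=f(0)$. Then $\|\hat y_t\|\le2\|y_t\|$. Assume moreover \eqref{W}, and let $r>0$, with $\sigma c>r$ if $\theta=1$. If $\|\hat x_n\|=O(n^{-r})$, then $\|x_n\|=O(n^{-r})$.
\end{lemma}

\begin{proof}
The first claim follows from $\|y_t-\hat y_t\|\le t\rho\|y_t\|+(1-t)\|y_t-\hat y_t\|$. In the same way,
\begin{equation}\label{red}
\|x_{n+1}-\hat x_{n+1}\|\le(1-\sigma\alpha_n)\|x_n-\hat x_n\|+\alpha_n\|\hat x_n\|,
\end{equation}
and Lemma \ref{L4} applies with $\kappa=\sigma$.
\end{proof}

\section{The convergence rate of the explicit algorithm (\protect\ref{E})}

\begin{theorem}\label{T1}
Assume \eqref{R}, \eqref{W} and \eqref{C}. Then every sequence generated by \eqref{E} satisfies $\|x_n-q^*\|=O(n^{-r_1})$.
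\end{theorem}

A piece of the path $y_t$ may be much longer than its diameter. We therefore compare $x_n$ with an inscribed polygon, and we balance the length of the polygon against the error in Lemma \ref{L2}.

\begin{proof}
If $\theta=1$, then $c\ge\sigma c\ge1>r_1$. So by Lemma \ref{L5} we may assume that $f$ is a constant $u$. Fix a large $N$ and put
\[
H=N^{-a\theta},\qquad m=\lceil N^{b/4}\rceil,\qquad\delta=\frac{s_N-s_{N'}}m\asymp\frac1{mN}.
\]
For $0\le j\le m$, let $\tau_j=s_N-j\delta$ and let $p_j=y_t$ with $t=\tau_j/(1+\tau_j)$. By \eqref{R} and \eqref{Is},
\begin{equation}\label{pj}
\|p_j\|\lesssim H,\qquad p_j-Tp_j=\tau_ju+O(N^{-\theta}H).
\end{equation}
The numbers $\varepsilon_j=\|p_j-p_{j+1}\|^2-\|Tp_j-Tp_{j+1}\|^2$ are nonnegative, and
\begin{align*}
\varepsilon_j&\le2\big\langle(p_j-Tp_j)-(p_{j+1}-Tp_{j+1}),\,p_j-p_{j+1}\big\rangle\\
&\le2\delta\langle u,p_j-p_{j+1}\rangle+CN^{-\theta}H^2.
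\end{align*}
The first term telescopes. Hence
\begin{equation}\label{sumeps}
\sum_{j<m}\varepsilon_j\lesssim\delta H+mN^{-\theta}H^2.
\end{equation}

For $N\le n\le N'$, write $s_n=(1-\vartheta)\tau_j+\vartheta\tau_{j+1}$ with $j=j(n)<m$ and $\vartheta\in[0,1]$. Set
\[
v_n=(1-\vartheta)p_j+\vartheta p_{j+1},\qquad w_n=(1-\vartheta)Tp_j+\vartheta Tp_{j+1}.
\]
The points $v_n$ move forward along the polygon $p_0,\dots,p_m$, so
\begin{equation}\label{len}
\|v_n\|\lesssim H,\qquad\sum_{N\le n<N'}\|v_{n+1}-v_n\|\lesssim mH.
\end{equation}
Each value of $j(n)$ occurs at most $1+C\delta N^{1+\theta}\lesssim N^\theta/m$ times. Moreover $N^{\theta-1}\le N^bH\le m^4H$. Therefore \eqref{sumeps} gives
\begin{equation}\label{sumeps2}
\sum_{N\le n<N'}\varepsilon_{j(n)}\lesssim\frac{N^{\theta-1}H}{m^2}+H^2\lesssim m^2H^2.
\end{equation}

By \eqref{pj} we have $v_n-w_n=s_nu+O(N^{-\theta}H)$, and so
\[
\alpha_nu+(1-\alpha_n)w_n=(1-\alpha_n)(s_nu+w_n)=v_n+O(N^{-\theta}H).
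\]
Put $d_n=\|x_n-v_n\|$. Lemma \ref{L2} now yields
\[
d_{n+1}\le(1-\alpha_n)\sqrt{d_n^2+\varepsilon_{j(n)}}+\|v_{n+1}-v_n\|+CN^{-\theta}H.
\]
For $X,E,\varepsilon\ge0$ we have $\sqrt{(X+\sqrt E)^2+\varepsilon}\le X+\sqrt{E+\varepsilon}$. By induction it follows that
\[
d_n\le d_N\prod_i(1-\alpha_i)+\Big(\sum_i\varepsilon_{j(i)}\Big)^{1/2}+\sum_i\big(\|v_{i+1}-v_i\|+CN^{-\theta}H\big),
\]
where $i$ ranges over $N\le i<n$. With \eqref{len} and \eqref{sumeps2}, this gives
\[
\|x_n\|\le\exp\Big(-\sum_{N\le i<n}\alpha_i\Big)\|x_N\|+CmH\qquad(N\le n\le N').
\]
Since $mH\asymp N^{-r_1}$, Lemma \ref{L4} with $\kappa=1$ completes the proof.
\end{proof}

\begin{remark}\label{affine}
If $Q=\HH$, $T$ is affine and $\theta<1$, there is no loss. Indeed, we may assume that $f$ is constant. The operator $B=I-T$ is linear and monotone. If $s,s'$ correspond to $t,t'$ as in \eqref{Is}, then
\[
y_t-y_{t'}=\frac{s-s'}s\,(s'I+B)^{-1}By_t,\qquad\|(s'I+B)^{-1}B\|\le2.
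\]
So $d_n=\|x_n-y_{\alpha_n}\|$ satisfies $d_{n+1}\le(1-\alpha_n)d_n+Cn^{-1-a\theta}$, and Lemma \ref{L4} gives $\|x_n\|=O(n^{-a\theta})$.
\end{remark}

For nonlinear problems the loss can be removed by the familiar device of keeping the parameter fixed during long stages. An advantage of such schedules over power laws is also known, for different reasons, in stochastic least squares \cite{GKKN}.

\begin{theorem}\label{T2}
\emph{(i)} Assume \eqref{R}, and let $0<\theta\le1$ and $c>0$ satisfy \eqref{C}. If
\[
\alpha_n=\min\{1,c\,2^{-k\theta}\}\qquad\text{for }2^k\le n<2^{k+1},
\]
then $\|x_n-q^*\|=O(n^{-a\theta})$. For $\theta=1$ this is $O(n^{-a})$.

\emph{(ii)} For each $a\in\,]0,1]$ there is a convex optimization problem on $[0,1]$ satisfying \eqref{R} such that $\sum_n|x_n-q^*|^{1/a}=\infty$ for all weights in $[0,1]$ with $\sum_n\alpha_n=\infty$. Hence no such weights give the rate $O(n^{-r})$ with $r>a$.
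\end{theorem}

\begin{proof}
(i) Let $k$ be large and $t=c2^{-k\theta}$. For $2^k\le n\le2^{k+1}$, Lemma \ref{L1} gives
\[
\|x_n\|\le(1-\sigma t)^{n-2^k}\|x_{2^k}\|+2\|y_t\|.
\]
By \eqref{C} we have $\sigma t2^k\ge1$. Thus $\|x_{2^{k+1}}\|\le e^{-1}\|x_{2^k}\|+C2^{-ka\theta}$. Since $e^{-1}<2^{-a\theta}$, we get $\|x_{2^k}\|\lesssim2^{-ka\theta}$, and the claim follows.

(ii) Take $Q=[0,1]$, $S=I$, $f\equiv1$, $Ax=ax^{1/a}$ and $\nu=\lambda=1$. Then $q^*=0$ and $Tx=x-ax^{1/a}$. By \eqref{Is}, $ay_t^{1/a}\le t/(1-t)$, which gives \eqref{R}. Moreover
\[
x_{n+1}-x_n=\alpha_n(1-Tx_n)-ax_n^{1/a}.
\]
If $\sum x_n^{1/a}$ were finite, then $Tx_n\to0$, and summing this identity would give $\sum\alpha_n<\infty$.
\end{proof}

\section{The convergence rate for constrained convex optimization}

\begin{theorem}\label{T3}
Assume \eqref{R}, \eqref{W} and \eqref{C}. Suppose that $S=I$ and $A=\nabla\varphi$, where $\varphi:Q\to\RR$ is convex and of class $C^1$. Then every sequence generated by \eqref{E} satisfies $\|x_n-q^*\|=O(n^{-r_2})$.
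\end{theorem}

\begin{proof}
For $b=0$ this is Theorem \ref{T1}, so let $b>0$. By Lemma \ref{L5} we may assume that $f$ is a constant $u\in Q$. After replacing $\varphi$ by $\lambda\varphi$, we may also assume that $\lambda=1$ and that $\nabla\varphi$ is $L$-Lipschitz with $1\le L<2$. Put $z_n=Tx_n$ and $w_t=Ty_t$, so that $\|w_t\|\lesssim t^a$. Since $\|x_{n+1}\|\le\|z_n\|+\alpha_n\|u\|$ and $r_2\le\theta$, it suffices to prove that $\|z_n\|=O(n^{-r_2})$.

\emph{Step 1: a family of objectives.} For $0\le t\le\frac12$ and $z\in Q$, set
\[
\Psi_t(z)=\frac{\varphi(tu+(1-t)z)}{1-t}+\frac t2\|z-u\|^2-Kt^2,
\]
where $K$ is chosen below. The function $\Psi_t$ is convex, its gradient is $L$-Lipschitz, and
\[
P_Q(z-\nabla\Psi_t(z))=T(tu+(1-t)z).
\]
For $t>0$ this mapping is a $(1-t)$-contraction with fixed point $w_t$. Thus $w_t$ minimizes $\Psi_t$ on $Q$. For large $n$, the point $z_{n+1}$ is obtained from $z_n$ by a projected gradient step on $\Psi_{\alpha_n}$.

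Let $Q_0$ be the intersection of $Q$ with a ball containing $0$, $u$, all $z_n$ and all $w_t$. With $x=tu+(1-t)z$, the derivative
\[
\partial_t\Psi_t(z)=\frac{\varphi(x)}{(1-t)^2}+\frac{\langle\nabla\varphi(x),u-z\rangle}{1-t}+\frac12\|z-u\|^2-2Kt
\]
is Lipschitz in $(t,z)$ on $[0,\frac12]\times Q_0$. We fix $K$ so large that $t\mapsto\Psi_t(z)$ is concave for every $z\in Q_0$. Put $\Psi^*(t)=\Psi_t(w_t)$ and $g(t)=(\partial_t\Psi_t)(w_t)$. Then
\begin{equation}\label{super}
\Psi^*(\tau)\le\Psi_\tau(w_t)\le\Psi^*(t)+g(t)(\tau-t)\qquad(0<t,\tau\le\tfrac12).
\end{equation}
It follows that $g$ is nonincreasing. Also $g(t)$ differs from a constant by $O(t+\|w_t\|)=O(t^a)$. So the numbers $g_n=g(\alpha_n)$ satisfy
\begin{equation}\label{gn}
0\le g_i-g_n\lesssim n^{-a\theta}\qquad(i\ge n,\ n\text{ large}).
\end{equation}

\emph{Step 2: one iteration.} From now on $n$ is large. Write $w=w_{\alpha_n}$ and $D_n=\|z_{n+1}-z_n\|$, and introduce the nonnegative gaps
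\[
G_n=\Psi_{\alpha_n}(z_n)-\Psi^*(\alpha_n),\qquad G_n^+=\Psi_{\alpha_n}(z_{n+1})-\Psi^*(\alpha_n).
\]
Lemma \ref{L3}, with the comparison points $z_n$ and $w$, gives
\begin{gather}
G_n^+\le G_n-(1-\tfrac L2)D_n^2,\label{desc}\\
\|z_{n+1}-w\|^2+2G_n^+\le\|z_n-w\|^2+D_n^2.\notag
\end{gather}
We combine the last inequality with $\|z_{n+1}-w\|^2\le(1-\alpha_n)^2\|z_n-w\|^2$, using the weights $\frac1{16}$ and $\frac{15}{16}$. Since $\alpha_n\to0$, we obtain
\[
\|z_{n+1}-w\|^2+\tfrac18G_n^+\le(1-\tfrac95\alpha_n)\|z_n-w\|^2+D_n^2.
\]
Now $\frac95\|z_n-w\|^2\ge\frac74\|z_n\|^2-C\|w\|^2$, and
\[
\|z_{n+1}\|^2-\|z_n\|^2\le\|z_{n+1}-w\|^2-\|z_n-w\|^2+2\|w\|D_n.
\]
Therefore
\begin{equation}\label{onestep}
\|z_{n+1}\|^2+\tfrac18G_n^+\le(1-\tfrac74\alpha_n)\|z_n\|^2+2\|w\|D_n+D_n^2+C\alpha_n\|w\|^2.
\end{equation}

\emph{Step 3: the change of objective.} Put $\ell_n=n^{\theta-b/3}$ and $k_n=\lceil32\ell_n\rceil$. Since $0<b\le\theta$,
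\begin{equation}\label{ell}
\ell_n\to\infty,\qquad\alpha_n\ell_n\to0,\qquad\ell_{n+1}-\ell_n\to0,\qquad k_n=o(n).
\end{equation}
Let $t'=\alpha_{n+1}$, $t=\alpha_n$, $t''=\alpha_{n-k_n}$ and $\vartheta=(t-t')/(t''-t)$. By \eqref{W}, $0<\vartheta\le2/k_n\le1/(16\ell_n)$. Concavity in $t$ gives
\begin{align*}
\Psi_{t'}(z_{n+1})&\le(1+\vartheta)\Psi_t(z_{n+1})-\vartheta\Psi_{t''}(z_{n+1})\\
&\le(1+\vartheta)\big(G_n^++\Psi^*(t)\big)-\vartheta\Psi^*(t'').
\end{align*}
We subtract $\Psi^*(t')$ and bound $\Psi^*(t)-\Psi^*(t')$ and $\Psi^*(t)-\Psi^*(t'')$ by \eqref{super}. The result is
\begin{equation}\label{change}
G_{n+1}\le\Big(1+\frac1{16\ell_n}\Big)G_n^++\varepsilon_n,\qquad\varepsilon_n=(\alpha_n-\alpha_{n+1})(g_{n+1}-g_{n-k_n}).
\end{equation}

\emph{Step 4: conclusion.} Let $V_n=\|z_n\|^2+\ell_nG_n$. By \eqref{ell},
\[
\ell_{n+1}\Big(1+\frac1{16\ell_n}\Big)=\ell_n+\frac1{16}+o(1)\le\frac18+\Big(1-\frac74\alpha_n\Big)\ell_n.
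\]
Applying \eqref{change}, \eqref{onestep} and \eqref{desc} in this order, we find a constant $c_0>0$ such that
\begin{align*}
V_{n+1}&\le(1-\tfrac74\alpha_n)V_n+2\|w\|D_n-c_0\ell_nD_n^2+C\alpha_n\|w\|^2+\ell_{n+1}\varepsilon_n\\
&\le(1-\tfrac74\alpha_n)V_n+Cn^{-2a\theta}/\ell_n+\ell_{n+1}\varepsilon_n.
\end{align*}
The sum of the middle term over $N\le n<N'$ is $O(N^{b/3-2a\theta})=O(N^{-2r_2})$. For the last term, let $k=k_{N'}$. By monotonicity and \eqref{gn},
\[
\sum_{N\le n<N'}(g_{n+1}-g_{n-k_n})\le(k+1)(g_{N'}-g_{N-k})\lesssim\ell_NN^{-a\theta}.
\]
Since $\theta-1=b-a\theta$, it follows that
\[
\sum_{N\le n<N'}\ell_{n+1}\varepsilon_n\lesssim\ell_N^2N^{-1-\theta-a\theta}=N^{-2r_2}.
\]
If $\theta=1$, then $\frac74c>\frac53\ge2r_2$. So Lemma \ref{L4} applies in all cases and gives $V_n=O(n^{-2r_2})$.
\end{proof}

\begin{remark}
Theorems \ref{T1} and \ref{T3} also hold for the perturbed algorithm
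\[
x_{n+1}=P_Q\big(\alpha_nf(x_n)+(1-\alpha_n)Tx_n+e_n\big)
\]
of \cite{May}, provided that $\|e_n\|=O(n^{-\theta-r_i})$ with $i=1$ or $i=2$ respectively. One only adds $\|e_n\|$ to the right side of \eqref{red}. This covers the errors of size $O(n^{-2})$ used in \cite{May}.
\end{remark}

\begin{remark}
Condition \eqref{C} fails for $\alpha_n=1/n$ and $\rho>0$, but it holds for the anchored sequence of Lemma \ref{L5}. So in this case the two theorems give the rate $O(n^{-r})$ for every $r\le r_i$ with $r<1-\rho$. The exponent $1-\rho$ cannot be exceeded, as one sees by taking $T=I$ and $f(x)=\rho x$ on $\RR$.
\end{remark}

\section{Examples: the effect of the parameter $\theta$}

\begin{theorem}\label{T4}
Let $0<a\le1$. Take $\HH=Q=\ell^2$, $S=I$, $\nu=\lambda=1$, $f\equiv u$ and $x_1=u$, where $u$ is a unit vector. In each of the following statements, $A$ can be chosen so that \emph{(A3)}, \emph{(A5)} and \eqref{R} hold.
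\begin{enumerate}
\item[(i)] For every sequence of weights satisfying \eqref{W} there is an operator $A$ with $\limsup_nn^{r_1}\|x_n-q^*\|>0$.
\item[(ii)] For every sequence of weights satisfying \eqref{W} there is a convex function $\varphi$ such that $A=\nabla\varphi$ gives $\limsup_nn^{r_2}\|x_n-q^*\|>0$.
\item[(iii)] There is one convex function $\varphi$ such that $A=\nabla\varphi$ gives $\limsup_nn^r\|x_n-q^*\|=\infty$ for all weights satisfying \eqref{W}, whatever $\theta$ and $c$, and for all $r>r_2$.
\end{enumerate}
\end{theorem}

We write the points of $\HH$ as $(h,z)$ with $h\in\RR$, and we take $u=(1,0)$. The coordinate $h$ serves as a clock, which triggers forces acting on $z$. In (i) these forces drive an oscillator at resonance. In (ii) and (iii) they lift many coordinates one after another. The iterates retain all these displacements for a while, whereas the path $y_t$ shows only one at a time.

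We first build the clock. Let $\{\gamma_k\}$ be either a constant sequence in $[0,a[$, or a sequence of rational numbers in $]0,a[$ that takes each such value infinitely often. For positive numbers $t_k$ put
\[
H_k=16\,t_k^a,\qquad\mu_k=t_k^{1+\gamma_k}/H_k.
\]
We choose the $t_k$ successively so small that
\[
3H_1\le1,\qquad H_{k+1}\le H_k/6,\qquad\mu_{k+1}\le\mu_k,\qquad\mu_k\ge1000\,t_k.
\]
Then also $t_{k+1}\le t_k/6$. Define a continuous increasing function $\beta:\RR\to\RR$ as follows. Set $\beta(0)=0$ and
\[
\beta(h)=t_k+\mu_k(h-H_k)\qquad\text{on }[H_k,3H_k].
\]
Let $\beta$ be affine on each $[3H_{k+1},H_k]$, and let it have slope $\frac18$ on $]-\infty,0]$ and on $[3H_1,\infty[$. We have $t_k\le\beta\le3t_k$ on $[H_k,3H_k]$. So the slope on $[3H_{k+1},H_k]$ lies between $t_k/(2H_k)$ and $2t_k/H_k$. Hence
\begin{equation}\label{beta}
0<\beta'\le\tfrac18\ \text{ a.e.},\qquad\beta'\ge\tfrac12\mu_k\ \text{ a.e.\ outside }[0,H_k/2].
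\end{equation}
Moreover
\begin{equation}\label{growth}
\beta(h)\gtrsim h^{1/a}\qquad(0\le h\le1).
\end{equation}
Indeed, this is clear on the intervals $[H_k,3H_k]$ and $[3H_1,1]$, and it extends to the gaps because $h^{1/a}$ is convex.

Now fix weights satisfying \eqref{W} with $b>0$, and put $\gamma^*=(1-\theta)/\theta$, so that $a-\gamma^*=b/\theta>0$. Let $\gamma$ be a value taken infinitely often by $\{\gamma_k\}$ and such that
\begin{equation}\label{gamma}
0\le\gamma-\gamma^*<\tfrac23(a-\gamma).
\end{equation}
We consider large indices $k$ with $\gamma_k=\gamma$, and we drop the index $k$. Put
\[
M=t^{\gamma-\gamma^*-1},\qquad\bar h_n=H+\frac{s_n-t}\mu.
\]
Then $tM\le1$. By \eqref{gamma}, $\mu M=\frac1{16}t^{(\gamma-\gamma^*)-(a-\gamma)}$ grows like a positive power of $1/t$, and so does $M$. Whenever $t/2\le s_n\le4t$, condition \eqref{W} gives
\begin{equation}\label{speed}
n\asymp t^{-1/\theta},\qquad\bar h_n-\bar h_{n+1}\asymp\frac{t^{2+\gamma^*}}\mu=\frac HM.
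\end{equation}
For small $t$ the constants here depend only on the weights. Thus $\bar h_n$ crosses each of the intervals $[2H,3H]$ and $[H,2H]$ in $\asymp M$ steps. We write
\[
J=\{n:\ H\le\bar h_n\le2H\}=\{p,p+1,\dots,q-1\}.
\]
Since $\alpha_n\le3t$ on $J$ and $tM\le1$, we have
\begin{equation}\label{prod}
\prod_{n\in J}(1-\alpha_n)\gtrsim1.
\end{equation}

\begin{lemma}\label{L6}
Let $\beta_n:\RR\to\RR$ be Lipschitz functions with $\frac12\beta'\le\beta_n'\le1$ a.e., and with $|\beta_n-\beta|\le\xi$ on $[H,3H]$. Suppose that $|h_n|\le1$ and
\begin{equation}\label{clock}
h_{n+1}=\alpha_n+(1-\alpha_n)(h_n-\beta_n(h_n)).
\end{equation}
Then, for large $k$,
\[
|h_n-\bar h_n|\le\frac{8\xi}\mu+\frac{CH}{\mu M}\qquad(n\in J).
\]
\end{lemma}

\begin{proof}
Let $\bar h_n\in[H,3H]$. Then $s_n=\beta(\bar h_n)$, so \eqref{clock} reads
\[
h_{n+1}=(1-\alpha_n)\big(h_n-\beta_n(h_n)+\beta(\bar h_n)\big).
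\]
At most half of the segment between $\bar h_n$ and $h_n$ lies in $[0,H/2]$. By \eqref{beta}, the mean slope of $\beta_n$ on this segment lies in $[\mu/8,1]$. Also $|(1-\alpha_n)\bar h_n-\bar h_{n+1}|\lesssim tH+H/M\lesssim H/M$. Therefore
\[
|h_{n+1}-\bar h_{n+1}|\le(1-\mu/8)|h_n-\bar h_n|+\xi+CH/M.
\]
This inequality already holds during $\gtrsim M$ steps before $p$. So on $J$ the initial error contributes at most $2\exp(-\mu M/C)$, which is smaller than any power of $t$. Summing the geometric series gives the result.
\end{proof}

In the examples below $T0=0$ and $\|u\|=\|x_1\|=1$. Hence $\|x_n\|\le1$ for all $n$.

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: a convex function.} Put
\[
m_k=\big\lfloor(\mu_k/(1000\,t_k))^{1/3}\big\rfloor\ge1,\qquad\kappa_k=m_kt_k,
\]
so that $\kappa_km_k^2\le\mu_k/1000$. Divide $[H_k,2H_k]$ into $m_k$ equal intervals $I_{kj}$. Let
\[
\chi_{kj}(h)=H_k\sin^2(\pi m_kh/H_k)\ \text{ on }I_{kj},\qquad\chi_{kj}=0\ \text{ elsewhere}.
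\]
These functions are $C^1$, with $|\chi_{kj}'|\le\pi m_k$ and $|\chi_{kj}''|\le2\pi^2m_k^2/H_k$ a.e. At any given $h$, at most one of them is nonzero. Define $\psi_k$ by $\psi_k(0)=0$ and $\psi_k'(\tau)=\min\{\max\{\tau,0\},H_k\}$. For a square summable family $z=(z_{kj})$, set
\[
\varphi(h,z)=\int_0^h\beta(\tau)\,d\tau+\sum_{k,j}\kappa_k\psi_k\big(\chi_{kj}(h)-z_{kj}\big).
\]

Along a line with direction $(d,v)$, the term of index $(k,j)$ has a locally Lipschitz derivative. Almost everywhere, its second derivative lies between
\[
-2\pi^2\kappa_km_k^2d^2\,\mathbf 1_{I_{kj}}(h)\quad\text{and}\quad4\pi^2\kappa_km_k^2d^2\,\mathbf 1_{I_{kj}}(h)+2\kappa_kv_{kj}^2.
\]
On $I_{kj}$ we have $4\pi^2\kappa_km_k^2\le\mu_k/25=\beta'/25$. So the second derivative of every partial sum of $\varphi$ lies between $\frac12\beta'(h)d^2$ and $d^2+\|v\|^2$. Passing to the limit, we see that $0\le\varphi\le\frac12\|\cdot\|^2$ and that both $\varphi$ and $\frac12\|\cdot\|^2-\varphi$ are convex. A continuous function with these two convexity properties is Fr\'echet differentiable, and its gradient satisfies (A3) with $\nu=1$; see \cite[Theorem 18.15]{BC}. We take $A=\nabla\varphi$. Then $\Omega=\{(0,z):z_{kj}\ge0\text{ for all }k,j\}$, and $q^*=P_\Omega u=0$.

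Fix $z$ and let $\tilde\beta=\partial_h\varphi(\cdot,z)$. Near any $h\ne0$, only finitely many terms of the series depend on $h$. Hence
\begin{equation}\label{tb}
\tfrac12\beta'\le\tilde\beta'\le1\ \text{ a.e.},\qquad\tilde\beta(0)=0,\qquad\tilde\beta(H_k)=t_k,
\end{equation}
and $|\tilde\beta-\beta|\le\pi\kappa_km_kH_k$ on $[H_k,3H_k]$.

We check \eqref{R}. Let $(h,z)$ be the point of the path with parameter $s$ in \eqref{Is}. Then
\[
\tilde\beta(h)=s(1-h),\qquad sz_{kj}=\kappa_k\psi_k'(\chi_{kj}(h)-z_{kj}).
\]
By \eqref{tb} and \eqref{growth}, the first equation gives $0<h<1$ and $h\lesssim s^a$. The second gives $0\le z_{kj}\le\chi_{kj}(h)\le h$. At most one $z_{kj}$ is nonzero, so $\|z\|\le h$ and \eqref{R} holds.

Write $x_n=(h_n,z_n)$. Then $h_n$ satisfies \eqref{clock} with $\beta_n=\partial_h\varphi(\cdot,z_n)$. In particular $h_n\ge0$ for all $n$.

\emph{Step 2: the case $b=0$.} Take any weights satisfying \eqref{W} and any large $k$. The indices $n$ with $4t_k\le\alpha_n\le8t_k$ form an interval of length $\gtrsim t_k^{-1/\theta}\ge1/t_k$. If $h_n\le H_k$ at such an index, then by \eqref{tb}
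\[
h_{n+1}-h_n\ge\alpha_n(1-H_k)-t_k\ge t_k.
\]
Since $h_n\ge0$ and $H_k\to0$, this cannot happen at all these indices. So for one of them $\|x_n\|\ge h_n>H_k\asymp n^{-a\theta}$. This proves (i) and (ii) when $b=0$. It also proves the assertion of (iii) for $b=0$, whichever sequence $\{\gamma_k\}$ is used. From now on $b>0$.

\emph{Step 3: proof of (ii) and (iii).} Let $\gamma$ satisfy \eqref{gamma}, and let $k$ be large with $\gamma_k=\gamma$. Then $m\asymp t^{-(a-\gamma)/3}$. By \eqref{gamma}, $\mu M/m\to\infty$, and hence $M/m\to\infty$. Lemma \ref{L6} with $\xi=\pi\kappa mH$ gives
\[
|h_n-\bar h_n|\le\Big(\frac{8\pi}{1000}+o(1)\Big)\frac Hm\le\frac H{12m}\qquad(n\in J).
\]
Fix $j$, and let $J_j$ be the set of $n\in J$ for which $\bar h_n$ lies in the middle third of $I_{kj}$. By \eqref{speed}, $J_j$ has $\gtrsim M/m$ elements. For $n\in J_j$ the point $h_n$ lies in the middle half of $I_{kj}$, so $\chi_{kj}(h_n)\ge H/2$.

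The coordinate $\zeta_n$ of index $(k,j)$ of $z_n$ satisfies $\zeta_1=0$ and
\[
\zeta_{n+1}=(1-\alpha_n)\big(\zeta_n+\kappa\psi_k'(\chi_{kj}(h_n)-\zeta_n)\big).
\]
Both terms in the bracket are always nonnegative. If $\zeta_n\ge H/4$ for some $n\in J_j$, then $\zeta_q\gtrsim H$ by \eqref{prod}. Otherwise the second term is at least $\kappa H/4$ for every $n\in J_j$, and \eqref{prod} gives $\zeta_q\gtrsim\kappa HM/m=tMH$. So in both cases $\zeta_q\gtrsim tMH$, uniformly in $j$. Since there are $m$ values of $j$ and $t\asymp q^{-\theta}$,
\[
\|x_q\|\gtrsim\sqrt m\,tMH\asymp q^{-r(\gamma)},\qquad r(\gamma)=\theta\Big(a-\frac{a-\gamma}6+\gamma-\gamma^*\Big).
\]
We have $r(\gamma^*)=r_2$, so the constant sequence $\gamma_k=\gamma^*$ proves (ii). For (iii) take the sequence of rationals, which does not depend on the weights. Given $r>r_2$, it suffices to choose a rational $\gamma>\gamma^*$ so close to $\gamma^*$ that \eqref{gamma} holds and $r(\gamma)<r$.

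\emph{Step 4: an operator for (i).} Take $\gamma_k=\gamma^*$ for all $k$, so that $M=1/t$. We now let $z=(z_k)$ be a square summable complex sequence, and we use the real inner product. For a constant $\varepsilon\in\,]0,1]$, redefine
\[
m_k=\varepsilon(\mu_k/t_k)^{1/4},\qquad\omega_k=m_kt_k,\qquad\kappa_k=1-(1-t_k)e^{i\omega_k}.
\]
Let $\eta:\RR\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $]\frac12,3[$. For each $k$, let $\phi_k$ be the piecewise affine interpolant of the values $\phi_k(\bar h_n)=n\omega_k$, $n\in J$, extended continuously by constants. By \eqref{speed}, $|\phi_k'|\le C_1m_k/H_k$, where $C_1$ depends only on the weights if $t_1$ is small. Put
\[
F_k(h)=\omega_kH_k\,\eta(h/H_k)\,e^{i\phi_k(h)}.
\]
The intervals $]H_k/2,3H_k[$ that carry these functions are disjoint.

We fix $\varepsilon$ with $(C_1+2)^2\varepsilon^4\le\frac18$. As $t_k\to0$ we have $m_k\to\infty$ and $\omega_k^2\le t_k^{3/2}$. So we can then take $t_1$ so small that, for all $k$,
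\begin{equation}\label{kappa}
m_k\ge1,\qquad\operatorname{Re}\kappa_k\ge t_k,\qquad|\kappa_k|\ge\omega_k/2,\qquad|\kappa_k|^2\le t_k/4.
\end{equation}
It follows that $|F_k'|\le(C_1+2)m_k\omega_k$. By \eqref{beta}, almost everywhere on $]H_k/2,3H_k[$,
\begin{equation}\label{Fprime}
|F_k'|^2\le t_k\mu_k/8\le t_k\beta'/4.
\end{equation}
We define
\[
A(h,z)=\Big(\beta(h),\ \big(\kappa_kz_k-F_k(h)\big)_k\Big).
\]

To verify (A3), take two points $x=(h,z)$ and $x'=(h',z')$ with $h\ge h'$. Put
\[
X=(h-h')(\beta(h)-\beta(h')),\qquad Y=\sum_kt_k|z_k-z_k'|^2.
\]
By the Cauchy--Schwarz inequality and \eqref{Fprime},
\[
\sum_k\frac{|F_k(h)-F_k(h')|^2}{t_k}\le(h-h')\int_{h'}^h\sum_k\frac{|F_k'|^2}{t_k}\le\frac X4.
\]
With \eqref{beta} and \eqref{kappa}, this gives
\begin{gather*}
\langle Ax-Ax',x-x'\rangle\ge X+Y-\tfrac12\sqrt{XY}\ge\tfrac34(X+Y),\\
\|Ax-Ax'\|^2\le\tfrac18X+\tfrac12Y+\tfrac12X\le\tfrac34(X+Y).
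\end{gather*}
So (A3) holds with $\nu=1$. The only zero of $A$ is $0$, so $\Omega=\{0\}$.

The point $(h,z)$ of the path with parameter $s$ satisfies $\beta(h)=s(1-h)$ and $z_k=F_k(h)/(s+\kappa_k)$. Hence $0<h\lesssim s^a$. At most one $z_k$ is nonzero, and for it $|z_k|\le\omega_kH_k/|\kappa_k|\le2H_k\le4h$. This proves \eqref{R}.

\emph{Step 5: proof of (i).} The first coordinate of $x_n$ satisfies \eqref{clock} with $\beta_n=\beta$. Let $k$ be large. Lemma \ref{L6} with $\xi=0$ gives $|h_n-\bar h_n|\lesssim Ht/\mu\lesssim H/m^4$ on $J$. Since $F_k(\bar h_n)=\omega He^{in\omega}$ and $|F_k'|\lesssim m\omega$, we get
\[
\operatorname{Re}\big(e^{-in\omega}F_k(h_n)\big)\ge\omega H(1-Cm^{-3})\ge\tfrac12\omega H\qquad(n\in J).
\]
Let $\zeta_n$ be the $k$-th complex coordinate of $x_n$ multiplied by $e^{-i(n-1)\omega}$. Then
\[
\zeta_{n+1}=(1-\alpha_n)\big((1-t)\zeta_n+e^{-in\omega}F_k(h_n)\big).
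\]
The set $J$ has $\asymp1/t$ elements, and $\prod_{n\in J}(1-\alpha_n)(1-t)\gtrsim1$ by \eqref{prod}. Taking real parts and iterating from $p$ to $q$, we obtain
\[
\|x_p\|+\|x_q\|\ge|\zeta_p|+|\zeta_q|\gtrsim\frac{\omega H}t=mH\asymp t^{a-(a-\gamma^*)/4}=t^{r_1/\theta}.
\]
Since $p\asymp q\asymp t^{-1/\theta}$, this proves (i).
\end{proof}

Combining these results gives a problem for which the dependence of the rate on $\theta$ is known exactly.

\begin{corollary}
For the problem of Theorem \ref{T4}(iii) and the weights $\alpha_n=n^{-\theta}$, we have for every $\theta\in\,]0,1]$
\[
\limsup_{n\to\infty}\frac{\log\|x_n-q^*\|}{\log n}=-\min\Big\{a\theta,\ \frac{1+(5a-1)\theta}6\Big\}.
\]
On the same problem, the weights $\alpha_n=2^{-\lfloor\log_2n\rfloor}$ give $\|x_n-q^*\|=O(n^{-a})$.
\end{corollary}

\begin{proof}
Here $\rho=0$ and $c=1$, so \eqref{C} holds. Apply Theorems \ref{T3}, \ref{T4}(iii) and \ref{T2}(i).
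\end{proof}

For instance, when $a=1/9$ the exponent increases up to $\theta=0.9$, where it equals $1/10$, and then decreases to $5/54$ at $\theta=1$. The rounded weights reach $1/9$.

\begin{thebibliography}{99}
\bibitem{BGBS} P. Barros, V. Guigues, R. Behling and L.-R. Santos, \emph{New operator designs for Halpern iterations with explicit rates under H\"older error bounds}, arXiv:2601.14451.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. 2 (2009), 183--202.
\bibitem{BCL} M. Bravo, R. Cominetti and J. Lee, \emph{Minimax-optimal Halpern iterations for Lipschitz maps}, arXiv:2601.15996.
\bibitem{Bro} F. E. Browder, \emph{Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces}, Arch. Rational Mech. Anal. 24 (1967), 82--90.
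\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, \emph{$\varepsilon$-enlargements of maximal monotone operators: theory and applications}, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25--43.
\bibitem{Chu} K. L. Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist. 25 (1954), 463--483.
\bibitem{FL} P. Firmino and L. Leu\c{s}tean, \emph{Quantitative results on a generalized viscosity approximation method}, arXiv:2512.09968.
\bibitem{GKKN} R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli, \emph{The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares}, Advances in Neural Information Processing Systems 32, 2019.
\bibitem{Hal} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{IT} H. Iiduka and W. Takahashi, \emph{Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings}, Nonlinear Anal. 61 (2005), 341--350.
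\bibitem{KP} U. Kohlenbach and P. Pinto, \emph{Quantitative translations for viscosity approximation methods in hyperbolic spaces}, arXiv:2102.03981.
\bibitem{Lie} F. Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett. 15 (2021), 405--418.
\bibitem{Lio} P.-L. Lions, \emph{Approximation de points fixes de contractions}, C. R. Acad. Sci. Paris S\'er. A-B 284 (1977), A1357--A1359.
\bibitem{May} R. May, \emph{Viscosity approximation method for a variational problem}, arXiv:2209.10202.
\bibitem{Mou} A. Moudafi, \emph{Viscosity approximation methods for fixed-points problems}, J. Math. Anal. Appl. 241 (2000), 46--55.
\bibitem{SS} S. Sabach and S. Shtern, \emph{A first order method for solving convex bilevel optimization problems}, SIAM J. Optim. 27 (2017), 640--660.
\bibitem{Suz} T. Suzuki, \emph{Moudafi's viscosity approximations with Meir--Keeler contractions}, J. Math. Anal. Appl. 325 (2007), 342--352.
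\end{thebibliography}
\end{document}
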